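# A Short Proof of the Compressed Least-Squares Bound on Sparse Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fard, Grinberg, Pineau and Precup bounded the worst-case error of least-squares regression on Gaussian projections of sparse inputs. Both their proof and their later simplification rest on the preservation of inner products under random projection.

We prove the bound without that property. After a rescaling of the projected weight vector, the approximation error is exactly a Gaussian vector divided by an independent chi variable, and one application of Markov's inequality controls it on the whole sparse space. The proof is self-contained, has an explicit constant, and removes a factor $\sqrt{\log d}$ from the projection error, where $d$ is the projection size.

---

When a regression problem has too many features, one can multiply the inputs by a random matrix $\mathbf{\Phi}$ and run ordinary least-squares (OLS) on the result. Maillard and Munos (2009) analyzed the average error of this method, and Kabán (2014) and Slawski (2017) refined the analysis. For sparse inputs, Fard et al. (2012a) obtained a guarantee at every query point, with no i.i.d. assumption on the training inputs. That guarantee, their Theorem 4, is the subject of this paper.

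The difficulty is to show that a linear function $\mathbf{x}^T\mathbf{w}$ is close, uniformly over sparse $\mathbf{x}$, to some function $\mathbf{x}^T\mathbf{\Phi}\mathbf{u}$ of the compressed input. The original proof takes $\mathbf{u}=\mathbf{\Phi}^T\mathbf{w}$. It applies a Johnson–Lindenstrauss theorem for inner products (Davenport, Wakin, and Baraniuk 2006) to a net in each sparse subspace. The simplest earlier route we know applies that theorem only to the basis vectors, and then bounds the $L^1$ norm of a sparse vector. This yields the tightened estimate of Fard et al. (2012b; 2013). Both routes import their probabilistic work from the inner-product theorem.

In this paper we use the fact that $\mathbf{u}$ appears neither in the estimator nor in the final bound, so it may be chosen freely. For a unit vector $\mathbf{w}$ we take $\mathbf{u}=\mathbf{\Phi}^T\mathbf{w}/\|\mathbf{\Phi}^T\mathbf{w}\|^2$. The error in the direction of $\mathbf{w}$ is then zero, and the remaining error is conditionally Gaussian.

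The individual devices are known. Our $\mathbf{u}$ is the rank-one case of the pseudo-inverse construction that Halko, Martinsson, and Tropp (2011, Section 9) use for low-rank approximation. Slawski (2017) relates their results to the average error of compressed regression, and observes that the choice $\mathbf{\Phi}^T\mathbf{w}$ is wasteful there. Bounding the largest Gaussian squares by convexity is as in Bellec, Lecué, and Tsybakov (2018); see also Rigollet and Hütter (2023, Lemma 2.20). Treating the numerator and denominator of a ratio in one exponential moment is as in Dasgupta and Gupta (2003). Our contribution is to combine these into a direct proof of the worst-case bound. No result of these papers is assumed.

## Notations and Sparsity Assumption

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\mathbf{z}\|_0$ for the size of the support of $\mathbf{z}$, and $\mathbf{A}^\dagger$ for the Moore–Penrose pseudo-inverse. Logarithms are natural.

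Fix integers $1\le k\le D$ and a basis $\mathbf{\Psi}$ of $\mathbb{R}^D$ with columns $\boldsymbol{\psi}_1,\dots,\boldsymbol{\psi}_D$. The input space is

$$\mathcal{X}=\{\mathbf{\Psi}\mathbf{z}:\ \|\mathbf{z}\|_0\le k,\ \|\mathbf{z}\|\le 1\}.$$

As in Fard et al. (2012a), every input has norm at most 1. In particular $\|\boldsymbol{\psi}_i\|\le1$. The basis need not be orthogonal.

## Random Projections and Linear Approximation

The projection $\mathbf{\Phi}$ is a $D\times d$ matrix with independent entries

$$\phi_{i,j}\sim\mathcal{N}(0,1/d). \tag{1}$$

The following statement takes the place of inner-product preservation.

**Theorem 1.** *Let $\mathbf{\Phi}$ follow Eqn 1. Fix $\mathbf{w}\in\mathbb{R}^D$ with $\|\mathbf{w}\|\le1$, and $0<\delta<1$. With probability at least $1-\delta$, there is a $\mathbf{u}\in\mathbb{R}^d$ such that*

$$\forall\mathbf{x}\in\mathcal{X}:\quad|\mathbf{x}^T(\mathbf{\Phi}\mathbf{u}-\mathbf{w})|\le\epsilon,\qquad\text{where }\ \epsilon=\sqrt{\frac{5k}{d}\log\frac{2D}{k\delta}}. \tag{2}$$

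All proofs are in the appendix.

## Bias–Variance Analysis of Ordinary Least-Squares

The target function is

$$f(\mathbf{x})=\mathbf{x}^T\mathbf{w}+b_f(\mathbf{x}),\qquad\|\mathbf{w}\|\le1,\qquad|b_f(\mathbf{x})|\le\epsilon_f\ \text{ on }\mathcal{X}. \tag{3}$$

The training inputs $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathcal{X}$ are the rows of a fixed full-rank matrix $\mathbf{X}$. We observe

$$y_i=f(\mathbf{x}_i)+\eta_i, \tag{4}$$

where $\boldsymbol{\eta}\sim\mathcal{N}(\mathbf{0},\sigma_\eta^2\mathbf{I})$ is independent of $\mathbf{\Phi}$.

The regression step is classical, and is essentially the same as in the original proof. We state it for a general design matrix and prove it in full.

**Lemma 2.** *Fix an $n\times d$ matrix $\mathbf{A}$, a vector $\mathbf{a}$ in its row space, and vectors $\mathbf{u},\mathbf{b}$ with $|b_i|\le\beta$ for all $i$. Let $\mathbf{y}=\mathbf{A}\mathbf{u}+\mathbf{b}+\boldsymbol{\eta}$ and $0<\delta_{var}\le\sqrt{2/(e\pi)}$. With probability at least $1-\delta_{var}$,*

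$$|\mathbf{a}^T(\mathbf{A}^\dagger\mathbf{y}-\mathbf{u})|\le\|\mathbf{a}\|\|\mathbf{A}^\dagger\|\left(\beta\sqrt n+\sigma_\eta\sqrt{\log\frac{2}{\pi\delta_{var}^2}}\right). \tag{5}$$

## Compressed Ordinary Least-Squares

The compressed estimator is $\mathbf{w}_{ols}^{(\Phi)}=(\mathbf{X}\mathbf{\Phi})^\dagger\mathbf{y}$. We assume $n\ge\min(d,D)$, which is the condition for least squares to determine a unique predictor. The original proof uses this tacitly, when it applies its Eqn 12 to $\mathbf{X}\mathbf{\Phi}$.

**Theorem 3.** *In the setting above, let $0<\delta_{prj}<1$ and $0<\delta_{var}\le\sqrt{2/(e\pi)}$. With probability at least $1-\delta_{prj}$ over $\mathbf{\Phi}$, every $\mathbf{x}\in\mathcal{X}$ satisfies, with probability at least $1-\delta_{var}$ over the noise,*

$$\begin{aligned}|f(\mathbf{x})-\mathbf{x}^T\mathbf{\Phi}\mathbf{w}_{ols}^{(\Phi)}|\le{}&\|\mathbf{x}^T\mathbf{\Phi}\|\|(\mathbf{X}\mathbf{\Phi})^\dagger\|\left((\epsilon_f+\epsilon_{prj})\sqrt n+\sigma_\eta\sqrt{\log\frac{2}{\pi\delta_{var}^2}}\right)\\&+\epsilon_f+\epsilon_{prj},\end{aligned} \tag{6}$$

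*where*

$$\epsilon_{prj}=\sqrt{\frac{5k}{d}\log\frac{2D}{k\delta_{prj}}}.$$

Theorem 4 of Fard et al. (2012a) is this statement with $\epsilon_{prj}$ replaced by

$$c\sqrt{\frac{k\log d}{d}\log\frac{12eD}{k\delta_{prj}}} \tag{7}$$

for an unspecified constant $c$. The right side of Eqn 6 increases with $\epsilon_{prj}$, and $5<9\log2$. Hence Theorem 3 gives their theorem with $c=3$ for all $d\ge2$.

Neither $d\ge2$ nor $n\ge\min(d,D)$ can be dropped from the original statement. To see this, take $D=2$, $k=n=1$, $\mathbf{\Psi}=\mathbf{I}$, $\mathbf{x}_1=\mathbf{e}_1$, $\mathbf{w}=\mathbf{x}=\mathbf{e}_2$ and $b_f=0$. As $\epsilon_f,\sigma_\eta\to0$, the left side of Eqn 6 tends to 1. The right side tends to $(1+\rho)\epsilon_{prj}$, where $\rho=\|\mathbf{\Phi}^T\mathbf{e}_2\|/\|\mathbf{\Phi}^T\mathbf{e}_1\|$. With the value in Eqn 7, this limit is zero for $d=1$, and tends to zero in probability as $d\to\infty$. Theorem 3 itself also holds for $d=1$.

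## Discussion

Written out in full, the shorter of the two earlier routes needs:

- upper and lower chi-square tail bounds;
- a passage from norms to inner products;
- a union bound over the basis, followed by the $L^1$ estimate;
- a comparison of $k$ with $d$, to turn the resulting $\log D$ into the logarithms of Eqn 7.

The original route also needs covering numbers, an extension from a net to a subspace, and a count of supports.

The present proof conditions on $\mathbf{\Phi}^T\mathbf{w}$, applies Cauchy–Schwarz and convexity, and computes one expectation. It never shows that $\mathbf{\Phi}$ preserves any norm or inner product. The intermediate inner-product theorem of Fard et al. (2012a, Theorem 2) is therefore bypassed, and we do not reprove it.

Our proof sets aside the trivial case $\epsilon\ge1$, where $\mathbf{u}=\mathbf{0}$ works. The earlier routes need such a step as well if they are to cover every $\delta_{prj}$. Indeed, at a unit vector $\mathbf{x}=\mathbf{w}$, the choice $\mathbf{u}=\mathbf{\Phi}^T\mathbf{w}$ has error distributed as $|\chi_d^2/d-1|$. For fixed $d$, the upper $\delta$-quantile of this error grows like $\log(1/\delta)$, whereas Eqn 7 grows like $\sqrt{\log(1/\delta)}$.

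The argument relies on the independence of orthogonal components of a Gaussian vector. This suits the theorem, which is stated for Gaussian projections. For other projections, such as random signs, the Johnson–Lindenstrauss route remains the more flexible one.

## Appendix

*Proof of Theorem 1.* If $\epsilon\ge1$ or $\mathbf{w}=\mathbf{0}$, take $\mathbf{u}=\mathbf{0}$. So let $\epsilon<1$. We may assume $\|\mathbf{w}\|=1$, since a solution for $\mathbf{w}/\|\mathbf{w}\|$ can be multiplied by $\|\mathbf{w}\|\le1$. Put

$$\mathbf{h}=\mathbf{\Phi}^T\mathbf{w},\qquad\mathbf{u}=\mathbf{h}/\|\mathbf{h}\|^2,\qquad Q=d\|\mathbf{h}\|^2,\qquad\mathbf{P}=\mathbf{I}-\mathbf{w}\mathbf{w}^T.$$

Here $Q$ is a sum of $d$ independent squared standard normals, so $\mathbf{h}\neq\mathbf{0}$ almost surely. Since $\mathbf{w}^T\mathbf{\Phi}\mathbf{u}=1$, we have $\mathbf{\Phi}\mathbf{u}-\mathbf{w}=\mathbf{P}\mathbf{\Phi}\mathbf{u}$.

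The columns of $\mathbf{\Phi}$ are independent isotropic Gaussians and $\mathbf{P}\mathbf{w}=\mathbf{0}$, so $\mathbf{P}\mathbf{\Phi}$ is independent of $\mathbf{h}$. Given $\mathbf{h}$, the vector $\mathbf{P}\mathbf{\Phi}\mathbf{u}$ is therefore centered Gaussian with covariance $\|\mathbf{u}\|^2\mathbf{P}/d=\mathbf{P}/Q$. Thus, given $\mathbf{h}$, each of the variables

$$g_i=\sqrt Q\;\boldsymbol{\psi}_i^T(\mathbf{\Phi}\mathbf{u}-\mathbf{w}),\qquad i=1,\dots,D,$$

is centered Gaussian with variance at most 1. They need not be independent.

Suppose Eqn 2 fails at $\mathbf{x}=\mathbf{\Psi}\mathbf{z}$, and let $T$ be a set of $k$ indices containing the support of $\mathbf{z}$. By Cauchy–Schwarz,

$$\epsilon^2Q<\Big(\sum_{i\in T}z_ig_i\Big)^2\le\sum_{i\in T}g_i^2.$$

By convexity of the exponential,

$$e^{\epsilon^2Q/(4k)}<\exp\Big(\frac1k\sum_{i\in T}\frac{g_i^2}{4}\Big)\le\frac1k\sum_{i=1}^De^{g_i^2/4}. \tag{8}$$

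The two ends of Eqn 8 do not depend on $\mathbf{x}$. By Markov's inequality, the probability that Eqn 2 fails anywhere on $\mathcal{X}$ is at most

$$\mathbb{E}\Big[e^{-\epsilon^2Q/(4k)}\,\frac1k\sum_{i=1}^De^{g_i^2/4}\Big]\le\frac{\sqrt2D}{k}\Big(1+\frac{\epsilon^2}{2k}\Big)^{-d/2}\le\frac{2D}{k}\,e^{-d\epsilon^2/(5k)}=\delta.$$

The first inequality uses the Gaussian integral $\mathbb{E}e^{t\gamma^2}=(1-2t)^{-1/2}$, valid for $\gamma\sim\mathcal{N}(0,1)$ and $t<1/2$. With $t=1/4$ it gives $\mathbb{E}[e^{g_i^2/4}\mid\mathbf{h}]\le\sqrt2$. With $t=-\epsilon^2/(4k)$ it applies to each of the $d$ terms of $Q$. The second inequality uses $\log(1+s)\ge4s/5$ on $[0,1/2]$, which holds by concavity because $\log(3/2)>2/5$. □

*Proof of Lemma 2.* Put $\mathbf{q}=(\mathbf{A}^\dagger)^T\mathbf{a}$, so that $\|\mathbf{q}\|\le\|\mathbf{a}\|\|\mathbf{A}^\dagger\|$. Since $\mathbf{A}^\dagger\mathbf{A}$ is the orthogonal projection onto the row space of $\mathbf{A}$,

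$$\mathbf{a}^T(\mathbf{A}^\dagger\mathbf{y}-\mathbf{u})=\mathbf{q}^T\mathbf{b}+\mathbf{q}^T\boldsymbol{\eta}.$$

The first term has absolute value at most $\|\mathbf{q}\|\beta\sqrt n$. The second is distributed as $\|\mathbf{q}\|\sigma_\eta\gamma$ with $\gamma\sim\mathcal{N}(0,1)$. Let $\tau=\sqrt{\log(2/(\pi\delta_{var}^2))}$. The hypothesis on $\delta_{var}$ gives $\tau\ge1$, so

$$\Pr(|\gamma|>\tau)\le\sqrt{2/\pi}\int_\tau^\infty se^{-s^2/2}\,ds=\sqrt{2/\pi}\,e^{-\tau^2/2}=\delta_{var}.\qquad\square$$

*Proof of Theorem 3.* Let $\mathbf{A}=\mathbf{X}\mathbf{\Phi}$. Almost surely, its row space contains $\mathbf{\Phi}^T\mathbf{x}$ for every $\mathbf{x}$. If $n\ge D$, this holds because the rows of $\mathbf{X}$ span $\mathbb{R}^D$. Otherwise $d\le n<D$. Then the $d$ columns of $\mathbf{A}$ are independent nondegenerate Gaussian vectors in $\mathbb{R}^n$, so $\mathbf{A}$ has rank $d$ almost surely.

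Fix a $\mathbf{\Phi}$ with this property for which Theorem 1, with $\delta=\delta_{prj}$, supplies a vector $\mathbf{u}$. Such matrices have probability at least $1-\delta_{prj}$. By Eqns 2 and 3,

$$\forall\mathbf{x}\in\mathcal{X}:\quad|f(\mathbf{x})-\mathbf{x}^T\mathbf{\Phi}\mathbf{u}|\le\beta,\qquad\text{where }\beta=\epsilon_f+\epsilon_{prj}. \tag{9}$$

At the training inputs, this says that $\mathbf{y}=\mathbf{A}\mathbf{u}+\mathbf{b}+\boldsymbol{\eta}$ with $|b_i|\le\beta$. For any query $\mathbf{x}\in\mathcal{X}$, apply Lemma 2 with $\mathbf{a}=\mathbf{\Phi}^T\mathbf{x}$. Eqns 5 and 9 and the triangle inequality give Eqn 6. □
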